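\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Optimal Influence of Robust Kernel Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the choice of loss can reduce the influence of an outlier on the robust kernel density estimator (RKDE) of Kim and Scott. Influence is measured by their coefficient $\alpha'$, which is $1$ for the ordinary kernel density estimator and $0$ for a rejected point. The loss may depend on the data in any way. Among all RKDEs that are consistent for a uniformly continuous density $f$, the least asymptotic influence is exactly $(R-1)/(R+1)$, where $R$ is the largest factor by which conditioning on an event can reduce $\int f^2$. An explicit data-driven loss attains this value.

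For Gaussian data there is a transition between dimensions two and three. When $d\le2$, a consistent RKDE can drive the influence of gross outliers to zero. When $d\ge3$, consistency forces the influence to $1$, and vanishing influence forces the $L^1$ error to its maximal value $2$. We also find the exact asymptotic trade-off between bias and influence for small bias. At a fixed bandwidth, a loss can separate gross outliers from typical points only when the bandwidth is of order at least $d^{1/4}$, and this order is sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel density estimator (KDE) gives the same mass to every observation, however implausible. \citet{ks} proposed to regard the KDE as a mean in a reproducing kernel Hilbert space (RKHS) and to replace that mean by an $M$-estimate. The result is the robust kernel density estimator (RKDE). A central argument for its robustness is their formula for the influence function. Contamination at $x'$ adds a kernel centered at $x'$, with a coefficient $\alpha'$ that equals $1$ for the KDE and is smaller for the RKDE when $x'$ is outlying.

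This paper asks how small $\alpha'$ can be. Some constraint is needed, because a loss that discards nearly all of the data also discards the outliers. Classical robust statistics requires the estimator to be correct when there is no contamination \citep{hampel}, and we do the same. Thus we take
\[
X_1,\dots,X_n\stackrel{iid}{\sim} f
\]
on $\reals^d$, and minimize the influence of a gross outlier over all losses for which the RKDE remains close to $f$. The loss may be non-convex, and may depend on $n$, on the sample, and even on $f$. This freedom matters, since the experiments of Kim and Scott use a non-convex loss tuned by sample percentiles. Their concluding section lists asymptotics, the price of robustness, and the role of the loss as topics for further study.

Our main result is that the least asymptotic influence of a consistent RKDE is
\begin{equation}\label{eqn:astar}
\alpha^*(f)=\frac{R(f)-1}{R(f)+1},\qquad
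R(f)=\sup_{T:\,F(T)>0}\frac{\|f\|_2^2}{\|f(\,\cdot\mid T)\|_2^2}.
\end{equation}
Here $F$ is the law with density $f$, $f(\,\cdot\mid T)=f1_T/F(T)$, and $\alpha^*(f)=1$ when $R(f)=\infty$. For Gaussian densities, $\alpha^*(f)$ is $0$ in dimensions one and two, and $1$ in every higher dimension. So for Gaussian data in $\reals^3$, no loss gives a consistent estimator with any asymptotic advantage over the KDE in this measure. We then show that the obstruction persists when consistency is relaxed, and when the bandwidth is held fixed.

The closest earlier work is that of \citet{vs13}. They prove that, for a class of losses, the RKDE converges in $L^1$ to the sampled density under the usual bandwidth conditions. Their theorem gives sufficient conditions for consistency. Ours determines how much robustness is compatible with consistency, over all losses. We know of no earlier lower bound on the influence of the RKDE that is uniform in the loss.

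Later work has mostly turned to other estimators. \citet{vs14} scale the KDE and project it onto the weighted KDEs, which removes a flat contaminating density of known proportion. \citet{humbert} take a pointwise median of KDEs computed on blocks. \citet{liugao} derive minimax rates under contamination. Their lower bounds apply to all estimators and are information-theoretic. Ours express a limitation of $M$-estimation in the RKHS, and do not apply to these other methods.

Several of our tools are classical. Bounding a loss by tangent quadratics is the basis of reweighted least squares and of half-quadratic methods \citep{huber81,geman}, and Kim and Scott use it to analyze their algorithm. Our optimal loss generalizes the skipped-mean loss of \citet{huber64}. One proof combines the rearrangement inequality \citep{hlp} with a splitting argument in the style of \citet{lions}. That a redescending location estimate can be captured by a small, tight group of points is also known; see \citet{tyler}.

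Section \ref{sec:setup} fixes notation. Section \ref{sec:exchange} gives inequalities that every RKDE satisfies, and Section \ref{sec:loss} constructs the loss that matches them. Formula (\ref{eqn:astar}) is the subject of Section \ref{sec:optimal}, and Gaussian data are treated in Section \ref{sec:gauss}. Section \ref{sec:conclusion} discusses the scope of the results. All proofs are in Section \ref{sec:proofs}.

\section{The RKDE and Its Influence}\label{sec:setup}

Let $k$ be a continuous, radially nonincreasing probability density on $\reals^d$ such that $k_\sigma(x,x')=\sigma^{-d}k((x-x')/\sigma)$ is positive semi-definite. The Gaussian, Student and Laplacian kernels are examples. Write $\cH$ for the RKHS of $k_\sigma$, $\Phi(x)=k_\sigma(\cdot,x)$, and $\tau^2=k_\sigma(x,x)$. For $v\in\reals^n$, put
\[
\bar v=\avg v_i,\qquad m_v=\avg v_i\Phi(X_i).
\]
For $T\subset\{1,\dots,n\}$, we write $m_T$ when $v$ is the indicator of $T$. The KDE is $\fh=m_{\{1,\dots,n\}}$.

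A loss $\rho$ is called \emph{admissible} if $\rho(x)=\int_0^x t\varphi(t)\,dt$, where
\begin{itemize}
\item[(A1)] $\varphi:[0,\infty)\to[0,\infty)$ is continuous and $\varphi(0)>0$,
\item[(A2)] $\varphi$ is nonincreasing.
\end{itemize}
These are the nonzero losses covered by the convergence theorem of Kim and Scott. They include the quadratic, Huber and Hampel losses. An \emph{RKDE} is any global minimizer $g$ over $\cH$ of
\[
J(g)=\avg\rho\bigl(\|\Phi(X_i)-g\|_\cH\bigr)
\]
for an admissible $\rho$.

Minimizers exist, because projecting onto the convex hull of the $\Phi(X_i)$ does not increase $J$. At a minimizer, $Z=\avg\varphi(\|\Phi(X_i)-g\|_\cH)$ is positive. Otherwise every term of $J$ would equal $\sup\rho$, and $\Phi(X_1)$ would do better. Setting the gradient to zero gives the representer theorem of Kim and Scott,
\[
g=m_W,\qquad W_i=\alpha'(X_i),\qquad \alpha'(x)=\varphi\bigl(\|\Phi(x)-g\|_\cH\bigr)/Z.
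\]
In this normalization $\overline W=1$. Their Theorem 5 shows, under regularity conditions and with the loss held fixed, that the influence function of $g$ at $x'$ equals $\alpha'(x')k_\sigma(\cdot,x')$ plus a combination of kernels centered at the data.

Throughout, $N=\|g\|_\cH^2$. Since $\|\Phi(x)-g\|_\cH^2=\tau^2+N-2g(x)$, and $g$ is nonnegative and vanishes at infinity, $\alpha'$ is smallest for remote points.

\begin{definition}
The \emph{outlier influence} of an RKDE is
\[
\alpha=\inf_{x}\alpha'(x)=\lim_{\|x\|\to\infty}\alpha'(x)=\varphi\bigl(\sqrt{\tau^2+N}\bigr)/Z\in[0,1].
\]
\end{definition}

A lower bound on $\alpha$ therefore applies to contamination at every point of $\reals^d$.

\section{Exchange Inequalities}\label{sec:exchange}

The representer theorem uses only the stationarity of $g$. Comparing $g$ with estimates obtained by moving or lowering its weights gives further conditions, in which the loss does not appear.

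\begin{theorem}\label{thm:exchange}
For every sample and bandwidth, every RKDE has the following properties.
\begin{itemize}
\item[(a)] If $v$ is a permutation of $W$, then $\|m_v\|_\cH^2\le N$. In particular, $\|\fh\|_\cH^2\le N$.
\item[(b)] If $0\le v_i\le W_i-\alpha$ for all $i$, then $\|g-m_v\|_\cH^2\le(1-\bar v^2)N$.
\item[(c)] For every $T\subset\{1,\dots,n\}$,
\[
\frac1n\sum_{i\in T}\min(W_i-\alpha,1)\le\Bigl(\frac{2\|m_T\|_\cH}{\|\fh\|_\cH}\Bigr)^{1/2}.
\]
\end{itemize}
\end{theorem}

By (c), a large group of points that contributes little to the norm of the KDE must receive nearly the same weight as a gross outlier. The reason is that the squared distance from $g$ to each such point is close to $\tau^2+N$. A slight sharpening of $g$ increases $N$, and moves the whole group into the range where the loss grows slowly.

\section{A Two-Level Loss}\label{sec:loss}

Whether such groups exist can be read from the Lorenz curve of the values $\fh(X_i)$,
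\[
\Lambda_n(p)=\min\Bigl\{\frac{\sum_i t_i\fh(X_i)}{\sum_i\fh(X_i)}\ :\ t\in[0,1]^n,\ \bar t=p\Bigr\},
\]
which is computed by sorting. Given $\eta,\delta\in(0,1)$, set $N_0=\|\fh\|_\cH^2$ and
\begin{equation}\label{eqn:a}
a=\min\Bigl\{1,\ \delta+\max_{\eta\le p\le1}\frac{p^2-\Lambda_n(p)}{p^2+\Lambda_n(p)}\Bigr\}.
\end{equation}
The choice $p=1$ shows that $a>0$. The \emph{two-level loss} is defined by
\[
\varphi(x)=\begin{cases}1,& x^2\le\tau^2+(1-\delta\eta^2)N_0,\\ a,& x^2\ge\tau^2+(1-\delta\eta^2/2)N_0,\end{cases}
\]
with any continuous nonincreasing interpolation in between.

\begin{theorem}\label{thm:loss}
For every sample and bandwidth, every RKDE for the two-level loss satisfies
\[
\|g-\fh\|_1\le\avg|W_i-1|\le2\eta\qquad\text{and}\qquad 1-\alpha\ge(1-\eta)(1-a).
\]
\end{theorem}

\section{Optimal Influence for Consistent RKDEs}\label{sec:optimal}

Now let $X_1,X_2,\dots$ be i.i.d.\ with a uniformly continuous, and hence bounded, density $f$. We write $g_n$, $\alpha_n$ and $N_n$ for the quantities based on the first $n$ points with bandwidth $\sigma_n$. The Lorenz curve of $f(X)$ is
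\[
\Lambda(p)=\min_{F(T)=p}\frac{\int_Tf^2}{\int f^2},
\]
and (\ref{eqn:astar}) can be rewritten as
\[
\alpha^*(f)=\sup_{0<p\le1}\frac{p^2-\Lambda(p)}{p^2+\Lambda(p)}.
\]
Some statements require deterministic bandwidths satisfying
\begin{itemize}
\item[(B)] $\sigma_n\to0$ and $n\sigma_n^d/\log n\to\infty$.
\end{itemize}
For uniformly continuous $f$ and our kernels, (B) implies $\|\fh-f\|_\infty\to0$ almost surely \citep{dw}.

\begin{theorem}\label{thm:optimal}
Let $f$ be a uniformly continuous density.
\begin{itemize}
\item[(a)] With probability one, the following holds simultaneously for all bandwidths $\sigma_n\to0$ and all sequences of admissible losses. If RKDEs $g_n$ satisfy $\|g_n-f\|_1\to0$, then $\liminf\alpha_n\ge\alpha^*(f)$.
\item[(b)] Assume (B), and use the two-level loss with $\eta=\delta=\eta_n\to0$. Then $\|g_n-f\|_1\to0$ almost surely. If $\eta_n\to0$ slowly enough, then also $\alpha_n\to\alpha^*(f)$ almost surely.
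\end{itemize}
\end{theorem}

In (b), it suffices that $\|\Lambda_n-\Lambda\|_\infty=o(\eta_n^2)$. Thus the single choice $\eta_n=1/\log n$ is optimal whenever $\|\fh-f\|_\infty$ decays at a polynomial rate, and in that case nothing is gained by knowing $f$.

The optimum need not be $0$ or $1$. If the support of $f$ has finite volume, then $R(f)<\infty$ by the Cauchy--Schwarz inequality, so $\alpha^*(f)<1$. If $\|f\|_\infty>2\|f\|_2^2$, then the slope of $\Lambda$ at $1$ exceeds $2$, so $\alpha^*(f)>0$. Both conditions hold for $f\propto(1-\|x\|^2)_+$ with $d\ge5$, where $\|f\|_\infty/\|f\|_2^2=(d+4)/4$. For a Student density, the event $\{\|x\|>r\}$ gives a ratio of order $r^d$ in (\ref{eqn:astar}), so $\alpha^*(f)=1$ in every dimension.

\section{Gaussian Data}\label{sec:gauss}

We first let the bandwidth vanish, and then hold it fixed.

\subsection{Vanishing Bandwidth}

One might hope to escape Theorem \ref{thm:optimal} by accepting some bias. For $\varepsilon>0$, let $\alpha_\varepsilon$ be the infimum of the numbers $b$ for which some data-dependent choice of admissible losses and RKDEs gives, almost surely,
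\[
\limsup\alpha_n\le b\qquad\text{and}\qquad\limsup\|g_n-f\|_1\le\varepsilon.
\]

\begin{theorem}\label{thm:gauss}
Let $f$ be a nondegenerate Gaussian density on $\reals^d$, and assume (B).
\begin{itemize}
\item[(a)] $\alpha^*(f)=0$ if $d\le2$, and $\alpha^*(f)=1$ if $d\ge3$.
\item[(b)] Let $d\ge3$. With probability one, every sequence of RKDEs with $\alpha_n\to0$ satisfies $\|g_n-f\|_1\to2$.
\item[(c)] Let $d\ge3$. As $\varepsilon\to0$,
\[
1-\alpha_\varepsilon\sim\frac{2^{d/2}\,\Gamma(d/2)}{(\log(1/\varepsilon))^{d/2-1}}.
\]
\end{itemize}
\end{theorem}

In the plane, then, the influence of gross outliers can be removed at no asymptotic cost. From dimension three on, any loss that removes it makes the estimate asymptotically singular to $f$, on clean data. Note that $\alpha=0$ as soon as a single point of $\reals^d$ receives weight zero.

\subsection{Fixed Bandwidth}

To measure how well an RKDE separates the sample from gross outliers, define its \emph{contrast} as
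\[
\Delta=\avg\min(W_i-\alpha,1)\in[0,1].
\]
The KDE has contrast $0$. The contrast is $1$ exactly when all $W_i=1$ and $\alpha=0$. Let $\Delta_n^*$ be the supremum of $\Delta$ over all admissible losses and all their RKDEs, with no accuracy requirement.

\begin{theorem}\label{thm:fixed}
Let $f$ be the standard Gaussian density, let $k_\sigma$ be the Gaussian kernel with fixed $\sigma>0$, and put $\zeta=\sqrt d/(3+2\sigma^2)$. Almost surely,
\[
1-3\sqrt\zeta\ \le\ \liminf_{n\to\infty}\Delta_n^*\ \le\ \limsup_{n\to\infty}\Delta_n^*\ \le\ 3e^{-\zeta^2/16}.
\]
\end{theorem}

In high dimension the transition is at $\sigma\asymp d^{1/4}$. Well below this bandwidth, every loss gives almost every nominal point almost the same weight as a gross outlier. Well above it, the two-level loss has nearly ideal contrast, but the estimate has variance at least $\sigma^2$ in each coordinate and is far from $f$.

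\section{Conclusions}\label{sec:conclusion}

The outlier influence that a consistent RKDE can achieve is determined by the Lorenz curve of $f(X)$, and a loss with two weight levels is optimal. For Gaussian data in three or more dimensions, and for Student data in any dimension, the optimum is the influence of the ordinary KDE. In these cases an improvement requires changing more than the loss.

Our results concern the RKDE as defined, that is, a global minimizer of $J$. For the Gaussian ($d\ge3$) and Student examples, the proof of Theorem \ref{thm:optimal}(a) also covers estimates that minimize $J$ only within an $\cH$-ball of fixed radius. It does not cover every stationary point at which reweighted least squares may stop. The positive results control the coefficient $\alpha'$, which describes infinitesimal contamination, and do not assert recovery from a fixed proportion of outliers. Determining $\alpha_\varepsilon$ exactly for intermediate $\varepsilon$ remains open.

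\section{Proofs}\label{sec:proofs}

We start with two lemmas that are used repeatedly. A third is stated within the proof of Theorem \ref{thm:gauss}. Because $k$ is bounded, integrable and radially nonincreasing, its envelope $k^{[r]}(x)=\sup_{\|z\|\le r}k(x+z)$ is integrable for every $r$.

\begin{lemma}\label{lem:norms}
For every $v\in\reals^n$, $\ \|m_v\|_2^2\le\|m_v\|_\cH^2\le\avg v_i^2\fh(X_i)$.
\end{lemma}

\begin{proof}
Let $\widehat\mu$ be the Fourier transform of $\avg v_i\delta_{X_i}$, and $\widehat k$ that of $k_\sigma(\cdot,0)$. The two squared norms are $(2\pi)^{-d}\int|\widehat\mu|^2\widehat k^2$ and $(2\pi)^{-d}\int|\widehat\mu|^2\widehat k$, and $0\le\widehat k\le1$. For the second inequality, use $v_iv_j\le(v_i^2+v_j^2)/2$ and $k_\sigma\ge0$.
\end{proof}

Given an RKDE $g$, put $y_i=g(X_i)\ge0$, and define for $y\in\reals$
\[
\omega(y)=\frac1Z\varphi\Bigl(\sqrt{(\tau^2+N-2y)_+}\Bigr),\qquad P(y)=\int_0^y\omega,\qquad c(y)=y\omega(y)-P(y).
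\]
The function $\omega$ is nondecreasing, with $\omega(0)=\alpha$ and $\omega(y_i)=W_i$. Hence $P$ is convex, and $c$ is nondecreasing on $[0,\infty)$ with $c(0)=0$. Since $\avg W_iy_i=N$, we have $0\le\avg c(y_i)\le N$.

\begin{lemma}\label{lem:master}
Every RKDE satisfies the following inequalities.
\begin{itemize}
\item[(i)] Let $y'\in[0,\infty)^n$ and $v_i=\omega(y_i')$. If $\bar v>0$, then
\[
\frac{\|m_v\|_\cH^2}{\bar v}+N\bar v\le2N+\frac2n\sum_{i=1}^n\bigl(c(y_i')-c(y_i)\bigr).
\]
\item[(ii)] For every $e\in\cH$,
\[
\tfrac12\|e\|_\cH^2\ge\avg(W_i-\alpha)\Bigl(\langle g,e\rangle_\cH+\tfrac12\|e\|_\cH^2-e(X_i)-y_i\Bigr)_+.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $h\in\cH$, let $y_i(h)=h(X_i)-\frac12(\|h\|_\cH^2-N)$. Then $\|\Phi(X_i)-h\|_\cH^2=\tau^2+N-2y_i(h)$, so
\[
J(h)=\rho\bigl(\sqrt{\tau^2+N}\bigr)-Z\cdot\avg P(y_i(h)).
\]
Since $g$ minimizes $J$ and $y_i(g)=y_i$,
\begin{equation}\label{eqn:opt}
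\avg P(y_i(h))\le\avg P(y_i)=N-\avg c(y_i).
\end{equation}

For (i), convexity gives $P(y)\ge v_iy-c(y_i')$ for all $y$. With $h=m_v/\bar v$,
\[
\avg v_iy_i(h)=\frac{\|m_v\|_\cH^2}{2\bar v}+\frac{N\bar v}2.
\]
Substituting into (\ref{eqn:opt}) proves (i).

For (ii), note that for all $y$,
\[
P(y)-P(y_i)\ge W_i(y-y_i)+(W_i-\alpha)(-y)_+.
\]
For $y\ge0$ this is convexity. For $y<0$ it follows from $P(y)\ge\alpha y$ and $P(y_i)\le W_iy_i$. Apply it with
\[
y=y_i(g+e)=y_i+e(X_i)-\langle g,e\rangle_\cH-\tfrac12\|e\|_\cH^2
\]
and average over $i$. The left side has nonpositive average by (\ref{eqn:opt}). The terms $W_i(y-y_i)$ average to $-\frac12\|e\|_\cH^2$, because $g=m_W$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exchange}}

For (a), apply Lemma \ref{lem:master}(i) with $y'$ a permutation of $y$. The average of $m_v$ over all permutations is $\fh$, which gives the second claim.

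For (b), the function $v\mapsto\|g-m_v\|_\cH^2+N\bar v^2$ is convex. It therefore suffices to bound it by $N$ when $v_i=W_i-\alpha$ on some set $T$ and $v_i=0$ elsewhere. If $\bar v=1$, then $v=W$ and the bound holds with equality. Otherwise, apply Lemma \ref{lem:master}(i) with $y_i'=0$ on $T$ and $y_i'=y_i$ elsewhere. The new weights are $W-v$, and $c(y_i')\le c(y_i)$. Thus
\[
\frac{\|g-m_v\|_\cH^2}{1-\bar v}+N(1-\bar v)\le2N,
\]
which is (b). Expanding the square in (b) gives
\begin{equation}\label{eqn:linear}
\bar v^2N\le2\langle g,m_v\rangle_\cH=\frac2n\sum_{i=1}^nv_iy_i.
\end{equation}

For (c), take $v_i=\min(W_i-\alpha,1)$ on $T$ and $v_i=0$ elsewhere. The right side of (\ref{eqn:linear}) is at most $2\langle g,m_T\rangle_\cH\le2\sqrt N\|m_T\|_\cH$, and $\sqrt N\ge\|\fh\|_\cH$ by (a).

\subsection{Proof of Theorem \ref{thm:loss}}

If $a=1$, the loss is quadratic and $g=\fh$. So assume $\kappa=1-a>0$. Write
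\[
b_i=\varphi(\|\Phi(X_i)-g\|_\cH)=1-\kappa t_i,\qquad t_i\in[0,1],\qquad p=\bar t.
\]
Then $Z=1-\kappa p$ and $m_b=Zg$. We show that $p<\eta$.

Let $L(s)=2\rho(\sqrt{\tau^2+s})-2\rho(\sqrt{\tau^2+N_0})$. This function is concave, with $L(N_0)=0$ and $L'(s)=\varphi(\sqrt{\tau^2+s})$. For $s\le N_0$, the definition of $\varphi$ gives $L(s)\le s-N_0+\kappa\delta\eta^2N_0$. Since $\avg\fh(X_i)=N_0$,
\[
\avg L\bigl(N_0-2\fh(X_i)\bigr)\le-2N_0+\kappa\delta\eta^2N_0.
\]
Concavity also gives $L(s)\ge L'(s)(s-N_0)$, so
\[
\avg L(N-2y_i)\ge\avg b_i(N-2y_i-N_0)=-Z(N+N_0).
\]
Now $J(g)\le J(\fh)$ yields $Z(N+N_0)\ge(2-\kappa\delta\eta^2)N_0$. Multiplying by $Z\le1$ and using $2Z-Z^2=1-\kappa^2p^2$, we get
\[
Z^2N\ge N_0(1-\kappa^2p^2-\kappa\delta\eta^2).
\]
On the other hand, $b_i^2\le1-(1-a^2)t_i$ by convexity in $t_i$. Lemma \ref{lem:norms} then gives
\[
Z^2N=\|m_b\|_\cH^2\le N_0\bigl(1-(1-a^2)\Lambda_n(p)\bigr).
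\]
Comparing the two bounds and dividing by $\kappa N_0$,
\[
a\bigl(p^2+\Lambda_n(p)\bigr)-\bigl(p^2-\Lambda_n(p)\bigr)\le\delta\eta^2.
\]
If $p\ge\eta$, then by (\ref{eqn:a}) the left side is at least $\delta(p^2+\Lambda_n(p))>\delta\eta^2$. Hence $p<\eta$.

It follows that
\[
\avg|W_i-1|=\frac\kappa Z\cdot\avg|t_i-p|\le\frac{2\kappa p(1-p)}{1-\kappa p}\le2\eta.
\]
The left side bounds $\|g-\fh\|_1$ because each $\Phi(X_i)$ is a density. Finally, $N\ge N_0$ by Theorem \ref{thm:exchange}(a). So $\alpha=a/Z$, and $1-\alpha=\kappa(1-p)/Z\ge\kappa(1-\eta)$.

\subsection{Proof of Theorem \ref{thm:optimal}}

\emph{Part (a).} Work on the event that the empirical measure converges weakly to $F$. Pass to a subsequence along which $\alpha_n\to\alpha$, and put $\kappa=1-\alpha$. We may assume $\kappa>0$.

We first show that for each $t>0$,
\begin{equation}\label{eqn:nospike}
\avg W_i\,1\{g_n(X_i)>f(X_i)+t\}\to0.
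\end{equation}
Let $E_n$ be the set of points within distance $\sigma_n$ of some $x'$ with $g_n(x')>f(x')+t$. For $r\in(0,1)$, put
\[
o_r(x)=\sup\bigl\{|k(x+z)-k(x+z')|:\ \|z\|,\|z'\|\le2,\ \|z-z'\|\le r\bigr\}.
\]
Since $o_r\le k^{[2]}$ and $k$ is continuous, $\|o_r\|_1\to0$ as $r\to0$. The function $O_n(x)=\avg W_i\sigma_n^{-d}o_r((x-X_i)/\sigma_n)$ has integral $\|o_r\|_1$.

Suppose that $x\in E_n$ and $O_n(x)\le t/3$. For large $n$, uniform continuity of $f$ then gives $g_n-f\ge t/3$ on a ball of radius $r\sigma_n$ inside $B(x,2\sigma_n)$. So the average of $|g_n-f|$ over $B(x,2\sigma_n)$ is at least $(r/2)^dt/3$. Two applications of Markov's inequality give
\[
\mathrm{vol}(E_n)\le\frac3t\Bigl(\|o_r\|_1+(2/r)^d\|g_n-f\|_1\Bigr).
\]
Letting $n\to\infty$ and then $r\to0$ shows that $\mathrm{vol}(E_n)\to0$, and hence $\int_{E_n}g_n\to0$. Each index counted in (\ref{eqn:nospike}) contributes at least $n^{-1}W_i\int_{\|z\|\le1}k$ to this integral. This proves (\ref{eqn:nospike}).

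Next, let $u$ be continuous with compact support, and let $e_n=\int u(x)\Phi(x)\,dx\in\cH$. Then $e_n\to u$ uniformly, and
\[
\|e_n\|_\cH^2=\int ue_n\to\|u\|_2^2,\qquad\langle g_n,e_n\rangle_\cH=\int ug_n\to\int uf.
\]
Since $g_n\to f$ in $L^1$ and $\sigma_n\to0$, the nonnegative measures $\avg(W_i-\alpha_n)\delta_{X_i}$ converge weakly to $\kappa F$. Apply Lemma \ref{lem:master}(ii) to $e_n$, discard the indices counted in (\ref{eqn:nospike}), and let $n\to\infty$ and then $t\to0$. We obtain
\[
\tfrac12\|u\|_2^2\ge\kappa\int\Bigl(\int uf+\tfrac12\|u\|_2^2-u(x)-f(x)\Bigr)_+f(x)\,dx.
\]
Both sides are continuous in $u\in L^2$, so this holds for all $u\in L^2$.

Fix $p\in(0,1)$ and a set $T$ attaining $q=\Lambda(p)$. Restricting the integral to $T$ and dropping the positive part gives
\[
\tfrac12(1-\kappa p)\|u\|_2^2+\kappa\int u\,(1_T-p)f+\kappa q\|f\|_2^2\ge0.
\]
Choose $u=-\kappa(1_T-p)f/(1-\kappa p)$. Since $\|(1_T-p)f\|_2^2=(q-2pq+p^2)\|f\|_2^2$, we get
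\[
2q(1-\kappa p)\ge\kappa(q-2pq+p^2).
\]
This says $\kappa\le2q/(p^2+q)$, that is, $\alpha\ge(p^2-q)/(p^2+q)$. The bound for $p=1$ is trivial, and (a) follows.

The chosen $u$ tends to $0$ in $L^2$ as $p\to0$. When $\Lambda(p)/p^2\to0$, the argument therefore compares $g_n$ only with points in an arbitrarily small fixed $\cH$-ball around it. This justifies the remark in Section \ref{sec:conclusion}, for any such local minimizer with $Z>0$.

\medskip
\emph{Part (b).} By Scheff\'e's lemma, $\|\fh-f\|_1\to0$ almost surely, so Theorem \ref{thm:loss} gives consistency. A Lorenz curve is the normalized integral of a quantile function. The quantile function of the values $\fh(X_i)$ is within $\|\fh-f\|_\infty$ of that of the values $f(X_i)$, which converges in $L^1(0,1)$ to that of $f(X)$. Hence $\|\Lambda_n-\Lambda\|_\infty\to0$ almost surely, and it is almost surely $o(\eta_n^2)$ if $\eta_n\to0$ slowly enough.

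Replacing $\Lambda_n$ by $\Lambda$ changes the maximum in (\ref{eqn:a}) by at most $2\|\Lambda_n-\Lambda\|_\infty/\eta_n^2$. Thus $a\to\alpha^*(f)$. Theorem \ref{thm:loss} gives $\limsup\alpha_n\le\alpha^*(f)$, and (a) gives the reverse bound.

\subsection{Proof of Theorem \ref{thm:gauss}}

Let $G$ be the survival function of the Gamma distribution with shape $d/2$. If $X\sim f$, then $-\log(f(X)/\|f\|_\infty)$ has this distribution, and
\[
\Lambda(G(z))=G(2z),\qquad z\ge0.
\]
For $d\le2$ the Gamma density is log-convex, and hence so is $G$. Thus $G(z)^2\le G(2z)$ and $\alpha^*(f)=0$. For $d\ge3$, the tail estimate $G(z)\sim z^{d/2-1}e^{-z}/\Gamma(d/2)$ gives
\begin{equation}\label{eqn:tail}
\frac{\Lambda(p)}{p^2}\sim2^{d/2-1}\Gamma(d/2)\bigl(\log(1/p)\bigr)^{1-d/2}\to0\qquad(p\to0).
\end{equation}
This proves (a).

For (b) and (c) we must describe the limits of RKDEs that are not consistent. Let $U(x)=F\{f>f(x)\}$, a uniformly continuous function. Then $U(X)$ is uniform on $(0,1)$ and $f=Q\circ U$, where
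\[
Q(1-G(z))=\|f\|_\infty e^{-z},\qquad Q'(1-G(z))=-\|f\|_\infty\Gamma(d/2)\,z^{1-d/2}.
\]
So $Q$ is strictly decreasing on $[0,1]$, with $Q(1)=0$, and it is strictly convex when $d\ge3$. Below, integrals of functions of $u$ without limits are over $(0,1)$.

\begin{lemma}\label{lem:limit}
With probability one, every subsequence of every sequence of RKDEs has a further subsequence along which $\alpha_n\to\alpha$, $N_n\to N\in[\|f\|_2^2,\infty]$, and one of the following holds.
\begin{itemize}
\item[(i)] $N=\infty$ and $\liminf\|g_n-f\|_1\ge2(1-\alpha)$.
\item[(ii)] $N<\infty$, and there are a nonincreasing $w:(0,1)\to[\alpha,\infty)$ and a constant $C\in[0,N]$ such that
\[
\int w=1,\qquad\int|w-1|\le\liminf\|g_n-f\|_1,\qquad A:=N-\int w^2Q\ge0.
\]
Moreover, let $\theta>0$ and $0<s\le\min(\theta,1)$, and put $V(u)=w(u/\theta)$ for $u<s$ and $V(u)=\alpha$ for $u\ge s$. Then
\begin{equation}\label{eqn:limit}
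\frac{A+\int V^2Q}{\int V}+N\int V\le2N+2(\theta-1)C.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Work on the event that $\|\fh-f\|_\infty\to0$ and the empirical measure converges weakly to $F$. We pass to subsequences without further comment. Theorem \ref{thm:exchange}(a) gives $N\ge\lim\avg\fh(X_i)=\|f\|_2^2$.

Suppose that $N=\infty$. Inequality (\ref{eqn:linear}) with $v_i=(W_i-\alpha_n)1\{y_i\le\sqrt{N_n}\}$ gives $\bar v\le2/\sqrt{N_n}$. So the points with $y_i>\sqrt{N_n}$ carry a fraction at least $1-\alpha-o(1)$ of the weight. Let $E_n$ be the union of the balls of radius $r\sigma_n$ around these points. On $E_n$,
\[
\avg W_i\sigma_n^{-d}k^{[r]}\bigl((x-X_i)/\sigma_n\bigr)>\sqrt{N_n},
\]
so $\mathrm{vol}(E_n)\le\|k^{[r]}\|_1/\sqrt{N_n}\to0$. But $\int_{E_n}g_n\ge(1-\alpha-o(1))\int_{\|z\|\le r}k$. Letting $r\to\infty$ proves (i). From now on, $N<\infty$.

\emph{Step 1: a lower bound on norms.} For each $n$, label the sample so that $f(X_1)\ge\dots\ge f(X_n)$. Then $\max_i|U(X_i)-i/n|\to0$. Suppose that nonnegative vectors $v=v^{(n)}$, viewed as step functions $u\mapsto v_{\lceil nu\rceil}$, converge to some $V$ in $L^1(0,1)$. Approximating $V$ by continuous functions shows that $\avg v_i\delta_{X_i}$ converges weakly to $V(U(x))f(x)\,dx$, and so does $m_v(x)\,dx$. The $L^2$ norm is lower semicontinuous under weak convergence of measures, so Lemma \ref{lem:norms} gives
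\begin{equation}\label{eqn:lsc}
\liminf\|m_v\|_\cH^2\ge\int V^2Q.
\end{equation}

\emph{Step 2: the limiting weights.} Let $w_n(u)$ be the $\lceil nu\rceil$th largest of the $W_i$. Since $w_n(u)\le1/u$, Helly's theorem gives a nonincreasing $w\ge\alpha$ with $w_n\to w$ at its continuity points. Put $\mu=1-\int w\ge0$. Then $\liminf\int_0^\gamma w_n\ge\mu$ for every $\gamma>0$.

The vector $v_i=w_n(i/n)$ is a permutation of $W$. The function $m_v$ has mass at least $\mu-o(1)$ on $\{U\le2\gamma\}$, a set of volume at most $2\gamma/Q(2\gamma)$. Theorem \ref{thm:exchange}(a), Lemma \ref{lem:norms} and the Cauchy--Schwarz inequality give $N\ge\mu^2Q(2\gamma)/(2\gamma)$. Letting $\gamma\to0$ shows that $\mu=0$, so $w_n\to w$ in $L^1$. Now (\ref{eqn:lsc}) gives $\int w^2Q\le N$. In particular, $\int_0^\gamma w^2\to0$ as $\gamma\to0$.

The empirical law of the pairs $(X_i,W_i)$ is tight. Let $(X,\widetilde W)$ have its limiting law, so that $\widetilde W$ is distributed as $w(U(X))$. For each $t$,
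\[
E\bigl[Q(U(X))\,1\{\widetilde W^2>t\}\bigr]\le\int Q\,1\{w^2>t\}.
\]
Since $Q$ is strictly decreasing, equality requires the events $\{\widetilde W^2>t\}$ and $\{w(U(X))^2>t\}$ to agree almost surely. Integrating over $t$,
\begin{equation}\label{eqn:HL}
B:=E[\widetilde W^2f(X)]\le\int w^2Q,
\end{equation}
with equality only if $\widetilde W=w(U(X))$ almost surely.

\emph{Step 3: splitting off the largest weights.} Let $\gamma$ be a continuity point of $w$, and let $I$ index the $\lceil\gamma n\rceil$ largest $y_i$. Write $g_n=g'+g''$, where $g'=\frac1n\sum_{i\in I}W_i\Phi(X_i)$. Outside $I$ we have $W_i\le w_n(\gamma)\le1/\gamma$. Hence, using Lemma \ref{lem:norms} for the first bound,
\begin{align*}
\limsup\|g''\|_\cH^2&\le\lim\avg\min(W_i,1/\gamma)^2\fh(X_i)\le B,\\
\limsup\langle g',g''\rangle_\cH&\le\lim\, w_n(\gamma)\|\fh\|_\infty\frac1n\sum_{i\in I}W_i\le\|f\|_\infty\int_0^\gamma w^2.
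\end{align*}
By a diagonal argument, we can let $\gamma_n=|I|/n$ tend to zero so slowly that
\[
\liminf\|g'\|_\cH^2\ge N-B.
\]
Fix this choice. We may assume that $C_n=\frac1n\sum_{i\notin I}c(y_i)\in[0,N_n]$ converges to some $C$.

\emph{Step 4: the competitor.} Let $y^*(u)$ be the $\lceil nu\rceil$th largest of the $y_i$. Define
\[
y_i'=\begin{cases}y_i,&i\in I,\\ y^*\bigl(i/(n\theta)\bigr),&i\notin I\text{ and }n\theta\gamma_n+1\le i\le ns,\\0,&\text{otherwise.}\end{cases}
\]
Since $c\circ y^*$ is nonnegative and nonincreasing,
\[
\frac1n\sum_{i\notin I}c(y_i')\le\int_{\theta\gamma_n}^{\theta}c\bigl(y^*(u/\theta)\bigr)\,du=\theta C_n.
\]
The weights $\omega(y_i')1\{i\notin I\}$ converge to $V$ in $L^1(0,1)$, because the monotone functions $w_n$ converge in $L^1$ and $\gamma_n\to0$. For the same reasons, $\frac1n\sum_{i\in I}W_i\to0$.

Thus $v_i=\omega(y_i')$ satisfies $\bar v\to\int V>0$. The parts of $m_v$ inside and outside $I$ have nonnegative inner product, so (\ref{eqn:lsc}) gives
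\[
\liminf\|m_v\|_\cH^2\ge N-B+\int V^2Q.
\]
Lemma \ref{lem:master}(i) now yields (\ref{eqn:limit}) with $N-B$ in place of $A$.

Taking $\theta=s=1$ gives $\int w^2Q\le B$. So equality holds in (\ref{eqn:HL}), which shows that $N-B=A$ and $\widetilde W=w(U(X))$. The weights are uniformly integrable, so $g_n$ converges weakly to $w(U(x))f(x)$. Lower semicontinuity of the $L^1$ distance gives $\int|w-1|\le\liminf\|g_n-f\|_1$.
\end{proof}

\emph{Part (b).} It suffices to exclude case (ii) of the lemma when $\alpha=0$. Extend $Q$ by zero to $[1,\infty)$, which preserves its convexity, and put
\[
b(\theta)=\int w(u)^2Q(\theta u)\,du.
\]
This function is finite, since $w\in L^2(0,1)$. It is convex on $(0,\infty)$ and strictly convex on $(0,1]$.

Take $s=\min(\theta,1)$ in (\ref{eqn:limit}), so that $\int V^2Q=\theta b(\theta)$. For $\theta\le1$ we have $\int V=\theta$. For $\theta>1$ we have $1\le\int V\le\theta$, because $w$ is nonincreasing. As $\theta\downarrow1$, $A+\theta b(\theta)\to N$, so the derivative of
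\[
x\mapsto\frac{A+\theta b(\theta)}x+Nx
\]
tends to zero uniformly on $[1,\theta]$. Replacing $\int V$ by $\theta$ therefore changes the left side of (\ref{eqn:limit}) by $o(\theta-1)$.

Consequently, the convex function
\[
D(\theta)=A/\theta+b(\theta)+N\theta-2N-2(\theta-1)C
\]
satisfies $D(1)=0$, $D\le0$ on $(0,1]$, and $D(\theta)\le o(\theta-1)$ as $\theta\downarrow1$. Its right derivative at $1$ is at most zero, so by convexity $D\ge0$ on $(0,1]$. Hence $D$ vanishes on $(0,1]$, which contradicts the strict convexity of $b$.

\medskip
\emph{Part (c).} Apply Theorem \ref{thm:loss} with $\eta=\varepsilon/2$ and $\delta=\delta_n\to0$. Since $\Lambda_n\to\Lambda$ uniformly,
\[
1-\alpha_\varepsilon\ge\Bigl(1-\frac\varepsilon2\Bigr)\min_{\varepsilon/2\le p\le1}\frac{2\Lambda(p)}{p^2+\Lambda(p)}.
\]
The function being minimized is continuous and positive on $(0,1]$. By (\ref{eqn:tail}), the right side is therefore asymptotic to $2^{d/2}\Gamma(d/2)\ell^{1-d/2}$, where $\ell=\log(1/\varepsilon)$.

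Conversely, suppose that $\limsup\|g_n-f\|_1\le\varepsilon$. Apply Lemma \ref{lem:limit}, and put $\kappa=1-\alpha$. In case (i), $\kappa\le\varepsilon/2$, which suffices. In case (ii), take $\theta=1$ and $s=1-p$ with $p\le1/2$. Then (\ref{eqn:limit}) becomes
\[
\int_{1-p}^1(w^2-\alpha^2)Q\ge N\Bigl(\int_{1-p}^1(w-\alpha)\Bigr)^2.
\]
Since $w$ is nonincreasing and $\int|w-1|\le\varepsilon$, we have $w\le1+2\varepsilon$ on $(1-p,1)$. Also $\int_{1-p}^1Q=\Lambda(p)\|f\|_2^2$ and $N\ge\|f\|_2^2$. Therefore
\[
(\kappa+2\varepsilon)(2+2\varepsilon)\Lambda(p)\ge(\kappa p-\varepsilon)_+^2.
\]
Choose $p=\varepsilon\ell^{2d}$. If $\kappa\le\ell^{-d}$, there is nothing to prove. Otherwise $\varepsilon/\kappa$ and $\varepsilon/(\kappa p)$ tend to zero with $\varepsilon$, uniformly in $\kappa$, and so $\kappa\le(2+o(1))\Lambda(p)/p^2$. Since $\log(1/p)\sim\ell$, (\ref{eqn:tail}) completes the proof.

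\subsection{Proof of Theorem \ref{thm:fixed}}

By the strong law of large numbers in $\cH$, $\fh$ converges almost surely, in $\cH$ and hence uniformly, to the Gaussian density $m$ with covariance $(1+\sigma^2)I$. Let $\widetilde f=fm/\int fm$, the centered Gaussian density with covariance $\frac{1+\sigma^2}{2+\sigma^2}I$. A Gaussian integral gives
\[
\beta:=\int\sqrt{f\widetilde f}=\Bigl(1-\frac{\zeta^2}d\Bigr)^{d/4}\le e^{-\zeta^2/4}.
\]

Let $S=\{\widetilde f\le f\}$ and $T=\{i:X_i\in S\}$. Then $F(S^c)+\int_S\widetilde f=\int\min(f,\widetilde f)\le\beta$. Since the kernel is nonnegative,
\[
\frac{\|m_T\|_\cH^2}{\|\fh\|_\cH^2}\le\frac{\langle\fh,m_T\rangle_\cH}{\|\fh\|_\cH^2}\to\int_S\widetilde f\le\beta.
\]
The bound in Theorem \ref{thm:exchange}(c) does not depend on the loss. Adding the indices outside $T$ gives
\[
\limsup\Delta_n^*\le\beta+\sqrt2\,\beta^{1/4}\le3e^{-\zeta^2/16}.
\]

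For the lower bound we may assume $\zeta<1$. The total variation distance between $f$ and $\widetilde f$ is at most $\sqrt{1-\beta^2}\le\zeta$. As in the proof of Theorem \ref{thm:optimal}(b), $\Lambda_n$ converges uniformly to the Lorenz curve of $m(X)$,
\[
\Lambda_\infty(p)=\min\Bigl\{\int t\widetilde f:\ 0\le t\le1,\ \int tf=p\Bigr\}\ge p-\zeta.
\]
For $p\ge\sqrt\zeta$, it follows that
\[
\frac{p^2-\Lambda_\infty(p)}{p^2+\Lambda_\infty(p)}\le\frac{p-\Lambda_\infty(p)}{p+\Lambda_\infty(p)}\le\frac\zeta p\le\sqrt\zeta.
\]
Use the two-level loss with $\eta=\sqrt\zeta$ and $\delta=\delta_n\to0$. Theorem \ref{thm:loss} gives $\limsup\alpha_n\le2\sqrt\zeta$, and
\[
\Delta\ge\avg\min(W_i,1)-\alpha_n=1-\frac1{2n}\sum_{i=1}^n|W_i-1|-\alpha_n\ge1-3\sqrt\zeta-o(1).
\]

\end{document}
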